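# Sharp Gray-Level Thresholds for Unsupervised Learning of Generalized Gamma Mixture Model from SAR Image Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of components of a generalized Gamma mixture model (GΓMM) for a synthetic aperture radar (SAR) image can be chosen by applying the Figueiredo–Jain minimum message length (MML) criterion to the histogram. This paper gives sharp conditions for that choice to be correct. We assume that the $N$ pixels come from a fixed GΓMM and are independent given the land-cover map. The quantizer is nonrandom and is refined at most polynomially fast as $N$ grows. The criterion is computed from cell probabilities and minimized globally, with weights at least $1/N$ and no constraint on the component parameters. For a fixed number of superfluous components, we prove that each one gains at most $\log L_{\rm eff}+O(\log\log N)$, whereas MML charges $\frac12\log N+O(1)$ for it. Here $L_{\rm eff}=1+\sum_r\max(1,\lambda_r)^{-3/4}$, and $\lambda_r$ is the expected count of gray level $r$. The bound is attained when every $\lambda_r\ge1$, and for three standard quantizers. With $N^{o(1)}$ candidate orders extending beyond the true one, MML is therefore consistent if there are at most $N^{1/2-\epsilon}$ gray levels. It overestimates the order if at least $N^{5/7+\epsilon}$ levels have $\lambda_r\ge1$. Both exponents are optimal. Under the same assumptions, one additional term computed from the histogram restores consistency.

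**Index Terms**

Synthetic aperture radar (SAR) images, finite mixture model, generalized Gamma distribution, minimum message length (MML), order selection, quantization, likelihood ratio.

## I. INTRODUCTION

HIGH-RESOLUTION synthetic aperture radar (SAR) images usually contain several land-cover types, and their histograms are naturally described by finite mixtures. Li *et al.* [1] introduced the generalized Gamma mixture model (GΓMM) for this purpose. They fit it to the histogram, select the number of components by the minimum message length (MML) criterion of Figueiredo and Jain [2], and interpret the components as scattering classes. They also compare 8-bit with 16-bit data, and uniform scaling with tail truncation. Their experiments leave a basic question unanswered: does the shortest message have the true number of components, and how does the answer depend on the radiometric resolution?

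Earlier work on the question falls into three groups. The first proves consistency of penalized likelihood. Keribin [3] treated compact parameter sets. Gassiat and van Handel [4] removed the bound on the order and showed that, for location mixtures on a bounded set, the minimal penalty for strong consistency has order $\log\log N$. Recent papers consider weaker smoothness [5], dependent data [6], and separated Gaussian location mixtures [7]. The second group relaxes compactness. With an unbounded Gaussian mean, the likelihood ratio statistic diverges like $\log\log N$ [8], [9]. With a known order and a suitably shrinking lower bound on the scales, maximum likelihood (ML) remains consistent [10]. The third group develops and compares MML criteria [2], [11]. We know of no theorem in that group giving conditions for the criterion of [2] to be consistent.

These results do not settle the question. On a fine histogram, a component with free scale can shrink onto any gray level, a form of the spurious maxima noticed by Day [12]. The resulting gain in likelihood has order $\log N$, and so does the MML penalty. The outcome depends on the leading constant, which general entropy bounds such as that of [4] leave unspecified. Moreover, MML charges less for light components, and an overfitted mixture is a singular model.

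We determine the constant. Under the assumptions of Section II (a correctly specified model, conditionally independent pixels, a mildly regular nonrandom quantizer, cell probabilities, and weights at least $1/N$), Theorem 1 bounds the gain of superfluous components in terms of an *effective number of gray levels*. For a large class of quantizers, its upper and lower bounds agree to within $O(\log\log N)$. For the global MML minimizer with $L\approx N^\gamma$ gray levels, this gives a phase transition within the ranges of $\gamma$ listed in Table I. The critical exponent is $5/7$ for histogram equalization and $1/2$ for full-range uniform scaling. For tail truncation it is $\min\{5/7,\,1/2+1/(2a)\}$, where the density behaves like $x^{a-1}$ near zero.

The closest analogue is variable selection in regression, where each of $p$ candidate variables must be charged $\log p$ [13] and the Bayesian information criterion (BIC) can fail beyond $p=\sqrt N$ [14]. Our lower bound has the same origin. Most of the work lies in the upper bound, which must cover every way in which the components can degenerate or cooperate. We bound the expected maximal likelihood ratio, a local version of Shtarkov's sum [15]. The proof combines polynomial charts in the spirit of Yomdin [16], the sign-pattern bound of [17], [18], and Cauchy's integral formula for the likelihood.

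Section II formulates the model and the criterion. Section III evaluates the maximum of the histogram-based likelihood. Section IV derives the consequences for unsupervised learning and corrects the criterion. Section V computes the thresholds for standard quantizers, and Section VI concludes.

## II. MODEL FORMULATION

Throughout, $n=\log N$, $N$ is sufficiently large, and "w.h.p." means with probability tending to one. Positive constants $C,c$ do not depend on $N$ and may change from line to line. They depend on the order $M$ only where $M$ is declared fixed. Products, square roots and inequalities of vectors are taken coordinatewise.

### A. Generalized Gamma Distribution

The generalized Gamma distribution (GΓD) [19], [1] with parameter $\theta=(\nu,\kappa,\sigma)$, where $\nu\ne0$ and $\kappa,\sigma>0$, has density

$$p(x|\theta)=\frac{|\nu|}{\sigma\Gamma(\kappa)}\Big(\frac x\sigma\Big)^{\kappa\nu-1}\exp\Big\{-\Big(\frac x\sigma\Big)^\nu\Big\},\qquad x>0. \tag{1}$$

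Let $G_\kappa$ be a standard Gamma variable of shape $\kappa$. A variable $X$ with density (1) satisfies, in law,

$$\log X=\beta+V_\kappa/\nu,\qquad V_\kappa=\log(G_\kappa/\kappa),\qquad \beta=\log\sigma+\nu^{-1}\log\kappa. \tag{2}$$

The density of $V_\kappa$ is proportional to $e^{-\kappa\phi(y)}$, with $\phi(y)=e^y-1-y$. We denote its cumulative distribution function (CDF) by $\Psi_\kappa$. Two elementary facts will be needed.

*Tails.* Let $g$ be convex with minimum value $g(y_*)=0$. A density proportional to $e^{-g}$ gives mass at most $e^{-g(y)}$ to the half-line that starts at $y$ and points away from $y_*$. This follows from $g(y+s)\ge g(y)+g(y_*+s)$, valid when $s$ has the sign of $y-y_*$.

*Extreme shapes.* Put $Z_\kappa=\min(\kappa,\sqrt\kappa)V_\kappa$. Let $Z_\infty$ be standard normal, and let $Z_0=\log U$ with $U$ uniform on $(0,1)$. In Kolmogorov–Smirnov distance,

$$D_{KS}(Z_\kappa,Z_\infty)\le C\kappa^{-1/4}\quad(\kappa\ge1),\qquad D_{KS}(Z_\kappa,Z_0)\le C\kappa^{1/2}\quad(\kappa\le1). \tag{3}$$

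For the first bound, apply the Berry–Esseen theorem to $G_\kappa$ and use $\sqrt\kappa(e^{y/\sqrt\kappa}-1)=y+O(\kappa^{-1/4})$ for $|y|\le\kappa^{1/8}$. Monotonicity handles larger $|y|$. For the second, write $G_\kappa=G_{\kappa+1}U^{1/\kappa}$ with independent factors, so that $Z_\kappa=\log U+\kappa\log(G_{\kappa+1}/\kappa)$. The first term has density at most one, and the second has mean absolute value at most $C\kappa^{1/2}$.

### B. Quantized Generalized Gamma Mixture Model

A quantizer is given by thresholds $-\infty=t_0<t_1<\dots<t_L=+\infty$, which depend on $N$. A pixel $X$ has gray level $r\in\{1,\dots,L\}$ if $t_{r-1}<\log X\le t_r$. The histogram is $h=(h_1,\dots,h_L)$, and $f_\theta\in\mathbb R^L$ is the vector of gray-level probabilities under (1). We assume the following.

- **(A1)** The pixels are independent, and $N_j$ of them have density $p(\cdot|\theta^0_j)$, for $j=1,\dots,M_0$. The $\theta_j^0$ are fixed and distinct, and $N_j/N\to\pi^0_j>0$.
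- **(A2)** The thresholds are nonrandom. For a fixed $A>0$, the finite ones lie in $[-N^A,N^A]$ and are at least $N^{-A}$ apart. In particular, $L\le N^C$.
- **(A3)** There is a fixed open interval $I$, each open subinterval of which contains a threshold for all large $N$.

Assumption (A1) places no restriction on the spatial arrangement of the classes. By conditioning on the labels, it covers any random land-cover map whose class frequencies converge in probability to the $\pi_j^0$. Independent sampling from $p^0=\sum_j\pi_j^0p(\cdot|\theta_j^0)$ is a special case.

The expected histogram is $\lambda=\sum_jN_jf_{\theta^0_j}$, and all its entries are positive. For a candidate $\Theta=\{\pi_m,\theta_m\}_{m=1}^M$, define

$$w_m=N\pi_m,\qquad \mu_\Theta=\sum_{m=1}^Mw_mf_{\theta_m},\qquad H(\mu)=\|\sqrt\mu-\sqrt\lambda\|_2. \tag{4}$$

Let $\mathcal G_M$ be the set of $M$-component candidates with every $w_m\ge1$. The $\theta_m$ range over the whole parameter space.

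We first need a form of identifiability that survives quantization and degeneration of the components. The identifiability proof in [1] lets a moment order tend to $+\infty$, which requires $\nu>0$. The argument below covers both signs. It uses Borel's theorem [20]: *if entire functions $g_1,\dots,g_k$ have nonconstant pairwise differences, then $e^{g_1},\dots,e^{g_k}$ are linearly independent.*

**Lemma 1:** Fix $M$ and a compact neighborhood $K$ of $\{\theta_1^0,\dots,\theta^0_{M_0}\}$ in the parameter space. There is $c>0$ such that, for large $N$, every $\Theta\in\mathcal G_M$ with $H(\mu_\Theta)^2\le cN$ has at least $M_0$ components satisfying $\theta_m\in K$ and $\pi_m\ge c$.

*Proof:* Otherwise there is a sequence of counterexamples with $N\to\infty$ and $c\to0$. Along it, $\|\mu_\Theta-\lambda\|_1\le2\sqrt N H(\mu_\Theta)=o(N)$. By (A3) and monotonicity, the candidate CDFs of $\log X$ converge on $I$ to the CDF of $\log X$ under $p^0$.

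Write the $m$th component as $\log X=\beta_m\pm s_mZ_{\kappa_m}$ with $s_m>0$. Pass to a subsequence on which the signs are constant and $\pi_m,\beta_m,s_m,\kappa_m$ converge, possibly to infinite limits. By (3), $Z_{\kappa_m}$ converges to a continuous law. If $s_m\to\infty$ or $|\beta_m|\to\infty$, the component leaves every bounded interval. If neither happens and $s_m\to0$, it tends to a point mass. In the remaining cases its limit is normal ($\kappa_m\to\infty$), one-sided exponential ($\kappa_m\to0$), or the logarithm of a GΓD. In the last case $\theta_m$ converges.

Choose a subinterval of $I$ that avoids the finitely many point masses and exponential endpoints. On it, the true density of $\log X$ equals the limiting mixture density. Both are linear combinations of functions $e^{g(t)}$, where $g$ is a polynomial of degree at most two or $g(t)=\kappa\nu t-\sigma^{-\nu}e^{\nu t}$. The identity therefore extends to $\mathbb C$. An exponent of the latter type is not a polynomial, and its derivative determines $\theta$. By Borel's theorem, each $\theta_j^0$ is the limit of a component with positive limiting weight. This contradicts the choice of the sequence. ■

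### C. Selection Criterion and Effective Number of Gray Levels

We use the grouped-data log-likelihood [21], $\log p(h|\Theta)=\sum_rh_r\log(\mu_{\Theta,r}/N)$. For fixed $\alpha\ge0$ and a charge $B$ per component, set

$$\mathcal C(\Theta)=-\log p(h|\Theta)+\alpha\sum_{m=1}^M\log(N\pi_m)+MB,\qquad \widehat M\in\mathop{\rm argmin}_{1\le M\le M_{\max}}\ \inf_{\mathcal G_M}\mathcal C. \tag{5}$$

BIC corresponds to $\alpha=0$ and $B=2n$. The criterion of [2], in the form [1, Eq. (37)], is

$$\mathcal L_{MML}=\frac32\sum_{m=1}^M\log\frac{N\pi_m}{12}+\frac M2\log\frac N{12}+2M-\log p(h|\Theta). \tag{6}$$

It corresponds to $\alpha=3/2$ and $B=n/2+2-2\log12$.

Our formulation differs from [1] in two ways, both needed for the infimum to be finite. We use cell probabilities, because a likelihood built from density values at the gray levels is unbounded. We also require $N\pi_m\ge1$, because (6) tends to $-\infty$ as a weight tends to zero.

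The *effective number of gray levels* is

$$L_\alpha=1+\sum_{r=1}^L\max(1,\lambda_r)^{-\alpha/2}. \tag{7}$$

Thus $L_0=L+1$ and $L_{3/2}=L_{\rm eff}$. A lower bound must disregard levels that the image almost never visits. Let $\lambda_*$ be the smallest number for which $\sum_{r:\lambda_r\le\lambda_*}\lambda_r\ge n$, and put

$$L_\alpha^-=\max\Big\{1+\sum_{r:\lambda_r\ge1}\lambda_r^{-\alpha/2},\ \frac1{\lambda_*}\Big\}\le L_\alpha. \tag{8}$$

We call the quantizer *tight* if $L_\alpha\le n^CL_\alpha^-$. This is automatic when every $\lambda_r\ge1$.

## III. MAXIMUM OF THE HISTOGRAM-BASED LIKELIHOOD

Extend the likelihood ratio to an entire function of $\mu\in\mathbb C^L$ by

$$R(\mu)=\exp\Big\{N-\sum_r\mu_r\Big\}\prod_r\Big(\frac{\mu_r}{\lambda_r}\Big)^{h_r},$$

and define

$$\Lambda_M=\alpha M_0n+\sup_{\Theta\in\mathcal G_M}\Big\{\log R(\mu_\Theta)-\alpha\sum_m\log w_m\Big\}. \tag{9}$$

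Then $\widehat M$ maximizes $\Lambda_M-MB$. The true mixture, with $w_j=N_j$, shows that $\Lambda_{M_0}\ge0$.

Independence and $1+x\le e^x$ give $E\prod_ru_r^{h_r}\le\exp\sum_r\lambda_r(u_r-1)$ for $u\ge0$. Hence

$$E|R(\mu)|\le\exp\sum_r(|\mu_r|-{\rm Re}\,\mu_r)\quad(\mu\in\mathbb C^L),\qquad E\sqrt{R(\mu)}\le e^{-H(\mu)^2/2}\quad(\mu\ge0). \tag{10}$$

If $0\le\mu\le\bar\mu$ and $\|\bar\mu-\mu\|_1\le s$, then

$$R(\mu)\le e^sR(\bar\mu),\qquad|H(\mu)-H(\bar\mu)|\le\sqrt s. \tag{11}$$

Bernstein's inequality and $L\le N^C$ show that, w.h.p.,

$$|h_r-\lambda_r|\le C(\sqrt{n\lambda_r}+n)\quad\text{for all }r. \tag{12}$$

We shall also use the sign-pattern bound [17], [18]: *for $s,k,d\ge1$, any $s$ real polynomials of degree at most $k$ in $d$ variables realize at most $(Cks)^d$ sign vectors in $\{-,0,+\}^s$, where $C$ is absolute.*

### A. Polynomial Charts for the Quantized GΓD

We show that the whole GΓD family is described by about $L$ polynomial maps of low degree, although it has three unbounded parameters. Put $\delta=n^{-9}$ and $\eta=e^{-n^2}$.

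**Lemma 2:** Let $|\log\kappa_0|\le n^3$, $\omega=\min(1,\kappa_0^{-1/2})$ and $x_0\in\mathbb R$. On the real square $|\zeta|,|\xi|\le\delta/2$, the function

$$(\zeta,\xi)\mapsto\Psi_{\kappa_0(1+\zeta)}\big(x_0+\xi(|x_0|+\omega)\big)$$

is within $e^{-n^3}$ of a polynomial of degree at most $n^4$.

*Proof:* Let $J=\{y:\kappa_0\phi(y)\le n^4\}$. This is a compact interval containing zero, and $y\le n^4$ on it. Take $s=\pm1$ with $sx_0=|x_0|$. For complex $|\zeta|,|\xi|\le\delta$, put

$$v=\xi(sy+\omega),\qquad g(y)=\kappa_0(1+\zeta)\phi(y+v).$$

We claim that

$$|\phi(y+v)-\phi(y)|\le C\delta n^4(\phi(y)+\omega^2),\qquad y\in J. \tag{13}$$

If $y\le-1$, the segment from $y$ to $y+v$ lies in the left half-plane, where $|\phi'|\le2$. The claim then follows from $|v|\le2\delta|y|$ and $\phi(y)\ge|y|/e$. If $y\ge-1$, then $|v|\le1$, so $|\phi(v)|\le|v|^2$, and we use

$$\phi(y+v)-\phi(y)=(e^y-1)v+e^y\phi(v).$$

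For $|y|\le1$, its modulus is at most $C\delta(y^2+\omega^2)$, while $\phi(y)\ge y^2/3$. For $y\ge1$, it is at most $4\delta n^4e^y$, while $\phi(y)\ge e^y/4$. This proves (13).

Since $\kappa_0\omega^2\le1$, we obtain $|g-\kappa_0\phi|\le C\delta n^8\le1$ on $J$. Therefore

$$\Phi(\zeta,\xi)=\int_{J\cap(-\infty,x_0]}e^{-g(y)}dy\Big/\int_Je^{-g(y)}dy$$

is holomorphic and bounded by $e^2/\cos1$. By Cauchy's estimates, its Taylor polynomial of degree $\lfloor n^4\rfloor$ has error at most $Cn^42^{-n^4}$ when $|\zeta|,|\xi|\le\delta/2$.

For real $\zeta,\xi$, the same ratio with $\mathbb R$ in place of $J$ is the function in the statement, by the increasing affine substitution $y\mapsto y+v$. Moreover, $g$ is convex with minimum zero, $g(0)\le1$, and $g\ge n^4-1$ at the endpoints of $J$. Its minimum thus lies in $J$. By the tail bound of Section II-A, the two ratios differ by at most $2e^{1-n^4}$. ■

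A *chart* is a polynomial map $Q:\mathbb R^3\to\mathbb R^L$ of degree at most $n^4$. It *covers* every vector within sup-norm distance $\eta$ of a point of its image. Let $\mathbf 1_S$ be the indicator vector of a set $S$ of gray levels.

**Lemma 3:** For every $S$, the vectors $f_\theta\mathbf 1_S$, with $\theta$ unrestricted, are covered by at most $(1+|S|)n^{37}$ charts. If $\theta$ is restricted to a fixed compact set $K$, then $n^{37}$ charts suffice.

*Proof:* We may assume $S\ne\emptyset$. Let $\mathcal T$ be the set of finite thresholds bounding the levels in $S$, so that $|\mathcal T|\le2|S|$. It suffices to approximate the CDF $F$ of $\log X$ on $\mathcal T$ to within $\eta/2$. By (3), we may truncate $\log\kappa$ to $[-n^3,n^3]$ and adjust $\nu$, at a cost of at most $Ce^{-n^3/4}$.

Put $x_t=\nu(t-\beta)$. Then $F(t)$ equals $\Psi_\kappa(x_t)$ or $1-\Psi_\kappa(x_t)$, according to the sign of $\nu$. Let $t_*\in\mathcal T$ be nearest to $\beta$, and put $y=x_{t_*}$. For $t\in\mathcal T$,

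$$x_t=y+\nu(t-t_*),\qquad|y|\le|x_t|,\qquad|\nu(t-t_*)|\le2|x_t|. \tag{14}$$

Let $W=e^{3n^3}$. Suppose first that $|y|>W$ or $|\nu|>W$. By (14) and (A2), $|x_t|\ge e^{2n^3}$ for $t\ne t_*$. Also $t-\beta$ has the sign of $t-t_*$. By the tail bound, $F(t)$ is within $e^{-n^3}$ of zero for $t<t_*$, and of one for $t>t_*$. For each $t_*$, one affine chart with free coordinate $F(t_*)$ covers all these cases.

Now suppose $|y|,|\nu|\le W$. Cut $[-W,W]$ geometrically into $Cn^{12}$ intervals, so that any $u,u_0$ in the same interval satisfy $|u-u_0|\le\frac\delta6(|u_0|+W^{-1})$. Cut the range of $\log\kappa$ into $Cn^{12}$ intervals of length at most $\delta/6$. Group the parameters by $t_*$, the sign of $\nu$, and the intervals containing $y$, $\nu$ and $\log\kappa$. There are at most $C|S|n^{36}$ groups.

In each nonempty group fix one member, with values $\kappa_0$ and $x_t^0$, and take $\omega$ as in Lemma 2. Applying (14) to that member gives, throughout the group,

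$$|x_t-x_t^0|\le\frac\delta6\Big(3|x_t^0|+\frac{1+2N^A}W\Big)\le\frac\delta2(|x_t^0|+\omega). \tag{15}$$

Also $|\kappa/\kappa_0-1|\le\delta/2$. Since $x_t$ is affine in $(y,\nu)$, Lemma 2, applied at each $t$, provides one chart in the variables $(\kappa,y,\nu)$ for the group.

For $\theta\in K$, use $C\delta^{-3}$ cubes of side $c\delta$ in the coordinates $(\kappa,\nu,\beta)$, with constants depending on $K$. The identity $x_t-x_t^0=(\nu/\nu_0-1)x_t^0+\nu(\beta_0-\beta)$ gives the final bound of (15) directly. Each cube then has a chart in the variables $(\kappa,\nu,\nu\beta)$. ■

### B. Maximal Inequalities for the Likelihood Ratio

The next bound does not depend on $N$, $L$ or $\lambda$. It also makes no assumption on the Fisher information, so it applies at the singular points of an overfitted mixture.

**Lemma 4:** Let $P:\mathbb R^d\to\mathbb R^L$ be a polynomial map of degree at most $k$. Suppose that $P-\lambda$ takes values in a linear space $\mathcal V$ of dimension $D$, where $d,k,D\ge1$. For $\rho\ge1$,

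$$E\sup\{R(\mu):\mu\in P(\mathbb R^d),\ \mu\ge0,\ H(\mu)\le\rho\}\le(CkD\rho)^{3d}, \tag{16}$$

where $C$ is absolute and an empty supremum is zero.

*Proof:* Equip $\mathcal V$ with the norm

$$\|z\|=\min\{\|u\|_1+\|v\|_2:\ z=u+\sqrt\lambda\,v,\ \ u,v\in\mathbb R^L\}.$$

By Auerbach's lemma [22], $\mathcal V$ has a basis $e_1,\dots,e_D$ of unit vectors whose coordinate functionals have norm one. With $s=\sqrt\mu-\sqrt\lambda$, we have $\mu-\lambda=s^2+2\sqrt\lambda\,s$. Thus, for every $\mu$ in (16), the coordinates of $\mu-\lambda$ lie in $[-3\rho^2,3\rho^2]$.

Compare each coordinate with the points of a grid of step $\varepsilon=1/(4D^2\rho)$ spanning this interval. The comparisons are signs of at most $CD^3\rho^3$ polynomials of degree at most $k$. They split the set in (16) into at most $(CkD^3\rho^3)^d$ nonrandom classes. It suffices to bound the expected supremum over one class by an absolute constant.

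Fix a member $\mu'$ of the class. Every other member is $\mu'+\sum_jx_je_j$ with $|x_j|\le\varepsilon$. Cauchy's formula on the torus $|z_1|=\dots=|z_D|=2D\varepsilon$ gives

$$\sup_{|x_j|\le\varepsilon}\Big|R\Big(\mu'+\sum_jx_je_j\Big)\Big|\le\Big(1-\frac1{2D}\Big)^{-D}\int\Big|R\Big(\mu'+\sum_jz_je_j\Big)\Big|. \tag{17}$$

The integral is the uniform average over the torus, and the prefactor is at most two.

On the torus, $z=\sum_jz_je_j$ equals $u+\sqrt\lambda\,v$ for complex vectors with $\|u\|_1+\|v\|_2\le1/(2\rho)$. Rewrite it as $z=u'+\sqrt{\mu'}\,v$. By the Cauchy–Schwarz inequality,

$$\|u'\|_1\le\|u\|_1+H(\mu')\|v\|_2\le\tfrac12.$$

The arithmetic–geometric mean inequality gives $|\mu'_r+\sqrt{\mu'_r}v_r|\le\mu'_r+\sqrt{\mu'_r}\,{\rm Re}\,v_r+|v_r|^2/2$. Consequently,

$$\sum_r\big(|\mu'_r+z_r|-{\rm Re}(\mu'_r+z_r)\big)\le2\|u'\|_1+\tfrac12\|v\|_2^2\le2.$$

By (10), the expectation of (17) is at most $2e^2$. ■

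A cruder estimate excludes candidates that are far from $\lambda$.

**Lemma 5:** W.h.p., for all $M\le N$ and all $\Theta\in\mathcal G_M$,

$$\log R(\mu_\Theta)\le CMn-\tfrac12H(\mu_\Theta)^2. \tag{18}$$

*Proof:* Take the charts of Lemma 3 for the full set of levels. Compare their coordinates with the multiples of $1/(4NL)$ in $[-1,2]$. By the sign-pattern bound, the vectors $f_\theta$ fall into at most $N^C$ classes of sup-norm diameter at most $1/(NL)$.

Replace each $f_{\theta_m}$ by the coordinatewise supremum of its class, and each $w_m$ by $\lceil w_m\rceil$. This produces $\bar\mu\ge\mu_\Theta$ with $\|\bar\mu-\mu_\Theta\|_1\le2M$, and $\bar\mu$ takes at most $N^{CM}$ values. By (10) and Markov's inequality,

$$\Pr\{\log R(\bar\mu)>u-H(\bar\mu)^2\}\le e^{-u/2}.$$

Take $u$ to be a sufficiently large multiple of $Mn$, and sum over $\bar\mu$ and $M$. Then (11) gives (18). ■

### C. Gain of the Superfluous Components

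**Theorem 1:** Assume (A1)–(A3) and fix $\alpha\ge0$.

(a) For each fixed $M\ge M_0$, w.h.p.,

$$(M-M_0)\log L_\alpha^--C\log\log N\ \le\ \Lambda_M\ \le\ (M-M_0)\log L_\alpha+C\log\log N. \tag{19}$$

In particular, for a tight quantizer, $\Lambda_M=(M-M_0)\log L_\alpha+O_P(\log\log N)$.

(b) For each $M<M_0$, w.h.p., $\Lambda_M\le-cN$.

(c) W.h.p., simultaneously for all $M\le N$,

$$\Lambda_M\le\alpha M_0n+M\log L_\alpha+CM\log(Mn). \tag{20}$$

*Proof:* If $M<M_0$, Lemma 1 gives $H(\mu_\Theta)^2>cN$ throughout $\mathcal G_M$, and (18) proves (b).

For the upper bounds, work on the event $\mathcal E$ on which (12) and (18) hold. We need only consider candidates whose value in (9) is positive. They satisfy $\log R(\mu_\Theta)\ge-\alpha M_0n$, and hence $H(\mu_\Theta)\le\rho:=Mn$.

*1) Light components have little effect on well-populated levels.* Let $2^{j_m}\le w_m<2^{j_m+1}$, so that $0\le j_m\le\log_2N$. Define

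$$S_j=\{r:\sqrt{\lambda_r}\le2^{j+1}\rho^3\},\qquad\mu'=\sum_mw_mf_{\theta_m}\mathbf 1_{S_{j_m}},\qquad q=\mu_\Theta-\mu'\ge0.$$

Since each $f_{\theta_m}$ sums to one,

$$\sum_rq_r/\sqrt{\lambda_r}\le M\rho^{-3}\le\rho^{-2}. \tag{21}$$

Wherever $q_r>0$, we have $\sqrt{\lambda_r}>2\rho^3$, and therefore $\sqrt{\mu_{\Theta,r}}\ge\sqrt{\lambda_r}/2$. Thus

$$\|\sqrt{\mu_\Theta}-\sqrt{\mu'}\|_2\le\sum_r2q_r/\sqrt{\lambda_r}\le1,$$

and $H(\mu')\le2\rho$. At the same levels, it follows that $\mu_r'\ge\max(\lambda_r/4,\ \lambda_r-4\rho\sqrt{\lambda_r})$. By (12), also $h_r\le\lambda_r+\rho\sqrt{\lambda_r}$. Hence $h_r/\mu'_r-1\le20\rho/\sqrt{\lambda_r}$, and (21) gives

$$R(\mu_\Theta)\le R(\mu')\exp\sum_{r:q_r>0}q_r\Big(\frac{h_r}{\mu_r'}-1\Big)\le eR(\mu'). \tag{22}$$

*2) Passage to charts.* Choose a chart $Q_m$ from the collection that Lemma 3 assigns to $S_{j_m}$, and a point $u_m$, so that $Q_m(u_m)$ is within $\eta$ of $f_{\theta_m}\mathbf 1_{S_{j_m}}$. Put

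$$\bar\mu=\sum_mw_m\big(Q_m(u_m)+\eta\mathbf 1\big).$$

Then $\bar\mu\ge\mu'$ and $\|\bar\mu-\mu'\|_1\le2NL\eta\le1$. By (11) and (22), $R(\mu_\Theta)\le e^2R(\bar\mu)$ and $H(\bar\mu)\le3\rho$.

For a fixed list $(j_m,Q_m)_{m\le M}$, the vector $\bar\mu$ is a polynomial of degree at most $n^4+1$ in the $4M$ variables $(w_m,u_m)$. The coefficient vectors of the charts, together with $\mathbf 1$ and $\lambda$, span a space of dimension at most $Mn^{13}$. By Lemma 4, the expected supremum of $R(\bar\mu)$ for this list is at most $\rho^{CM}$.

*3) Weighted count of the lists.* The penalty factor $\prod_mw_m^{-\alpha}$ is at most $\prod_m2^{-\alpha j_m}$. By (7), $1+|S_j|\le(2^{j+1}\rho^3)^\alpha L_\alpha$. The weighted number of choices for one component is therefore at most

$$\sum_{0\le j\le\log_2N}2^{-\alpha j}(1+|S_j|)n^{37}\le L_\alpha\rho^C. \tag{23}$$

Summing over all lists gives

$$E\big[e^{\Lambda_M};\ \mathcal E,\ \Lambda_M>0\big]\le N^{\alpha M_0}(L_\alpha\rho^C)^M.$$

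Markov's inequality and $\sum_M(Mn)^{-M}\to0$ prove (c).

Now fix $M\ge M_0$. Since $\rho^2=o(N)$, Lemma 1 lets us relabel the components so that the first $M_0$ have $\theta_m\in K$ and $w_m\ge cN$. For these we use the second collection of charts in Lemma 3. Their factor (23) is then replaced by $CN^{-\alpha}n^{37}$, and the expectation above is at most $L_\alpha^{M-M_0}n^C$. Markov's inequality gives the upper bound in (19).

*4) Spikes.* For the lower bound, let $\nu\to\infty$ in (2), with $\kappa$ fixed and $\beta$ inside level $r$. Then $f_\theta\to\mathbf 1_{\{r\}}$. Add such spikes to the true mixture, at $M-M_0$ distinct levels and with weights $v_r\in[2,Cn\sqrt N]$. For the resulting vector $\mu$,

$$\log R(\mu)=\sum_{\text{spikes}}\{h_r\log(1+v_r/\lambda_r)-v_r\}.$$

Rescale $\mu$ to total mass $N$. The scaling factor lies in $[1/2,1]$ and maximizes $R$ along the ray through $\mu$. The weights do not increase, and they remain at least one. By continuity,

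$$\Lambda_M\ge\sum_{\text{spikes}}\big\{h_r\log(1+v_r/\lambda_r)-v_r-\alpha\log v_r\big\}. \tag{24}$$

If $L_\alpha^-\le n^6$, arbitrary spikes of weight two suffice. Assume from now on that $L_\alpha^->n^6$.

*5) Reduction to Poisson counts.* Cut the line at finitely many fixed points so that each piece has probability at most $1/2$ under every true component. Discard the levels containing a cut point. The other levels form a bounded number of groups, one for each piece.

Suppose class $j$ has probability $p\le1/2$ on a group. The likelihood ratio of its counts there, relative to independent Poisson counts with the same means, is

$$\frac{\Pr\{{\rm Poi}(N_j(1-p))=N_j-k\}}{\Pr\{{\rm Poi}(N_j)=N_j\}}\le C,$$

where $k$ is the total of those counts. To prove that an event concerning one group holds w.h.p., we may therefore take the $h_r$ to be independent ${\rm Poi}(\lambda_r)$ variables.

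*6) Finding the spikes.* Suppose first that $L_\alpha^-=1/\lambda_*$. In some group, the levels with $\lambda_r\le\lambda_*<1$ have total mean at least $cn$. Each is occupied with probability at least $\lambda_r/2$, so w.h.p. at least $M-M_0$ are occupied. With $v_r=2$, each of these contributes at least $\log L_\alpha^--C$ to (24).

Otherwise, the pigeonhole principle gives $u\ge1$ and a set $\mathcal A$ of levels in one group such that

$$u\le\lambda_r<2u\quad(r\in\mathcal A),\qquad|\mathcal A|u^{-\alpha/2}\ge cL_\alpha^-/n.$$

Put $x=\log(|\mathcal A|/n^3)\in[2,Cn]$ and $I_r(k)=k\log(k/\lambda_r)-k+\lambda_r$. Define $v_r>0$ by $I_r(\lambda_r+v_r)=x$. The standard inequalities

$$\frac{v^2}{2\lambda_r+2v/3}\le I_r(\lambda_r+v)\le\frac{v^2}{2\lambda_r}$$

give $2\sqrt{\lambda_r}\le v_r\le Cn\sqrt{\lambda_r}$.

Consider the first $\lceil\sqrt{\lambda_r}/n\rceil$ integers $k\ge\lambda_r+v_r$. Over this range, $k\le Cn\lambda_r$ and $I_r'\le\log(1+Cn/\sqrt{\lambda_r})$, so $I_r(k)\le x+\log n+C$. Stirling's bound gives $\Pr\{h_r=k\}\ge e^{-I_r(k)}/(e\sqrt k)$. Summing over these $k$ yields

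$$\Pr\{h_r\ge\lambda_r+v_r\}\ge ce^{-x}n^{-5/2}=c\sqrt n/|\mathcal A|.$$

These events are independent, so w.h.p. at least $M-M_0$ of them occur. Each corresponding term of (24) is at least

$$x-\alpha\log(Cn\sqrt u)\ge\log L_\alpha^--C\log n.$$

This proves the lower bound in (19). ■

For $\alpha=0$, Theorem 1 is a statement about the likelihood ratio test. If every level has expected count at least one, each of a fixed number of superfluous components raises the maximum log-likelihood by $\log L+O_P(\log\log N)$.

## IV. UNSUPERVISED LEARNING OF GΓMM

We can now compare the gain of a component with its charge $B$.

**Theorem 2:** Assume (A1)–(A3). Let $B$ satisfy $|B|\le n^2$. It may depend on the data, in which case the conditions on it need only hold w.h.p.

(a) If $M_{\max}\ge M_0$ is fixed and $B\ge\log L_\alpha+(\log n)^2$, then $\widehat M=M_0$ w.h.p.

(b) If $M_0\le M_{\max}\le N^{o(1)}$ and $B\ge\log L_\alpha+\epsilon n$ for a fixed $\epsilon>0$, then $\widehat M=M_0$ w.h.p.

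(c) If $M_0<M_{\max}\le N$ and $B\le\log L_\alpha^--(\log n)^2$, then $\widehat M>M_0$ w.h.p. If, in addition, the quantizer is tight and $M_{\max}$ is fixed, then $\widehat M=M_{\max}$ w.h.p.

*Proof:* The estimate $\widehat M$ maximizes $\Delta_M=\Lambda_M-(M-M_0)B$, and $\Delta_{M_0}\ge0$. Theorem 1(b) excludes $M<M_0$ in all three cases.

Under (a) or (b), (19) gives $\Delta_M<0$ w.h.p. for each fixed $M>M_0$. This proves (a). Under (b), (20) and $\log L_\alpha\le Cn$ also give

$$\Delta_M\le Cn-(M-M_0)\epsilon n+M\,o(n)$$

uniformly for $M_0<M\le M_{\max}$. This is negative once $M$ exceeds a fixed constant, which proves (b).

Under (c), (19) gives $\Delta_{M_0+1}\ge(\log n)^2-C\log n>\Delta_{M_0}$. For a tight quantizer and bounded $M\ge M_0$, it gives

$$\Delta_M=(M-M_0)(\log L_\alpha-B)+O(\log n),$$

which is strictly increasing in $M$. ■

For tight quantizers, the minimal charge is thus $\log L_\alpha$ to leading order. The MML charge $\frac12\log N+O(1)$ takes no account of the quantizer. The missing quantity can be estimated in one pass over the histogram:

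$$\widehat L=1+\sum_{r=1}^L\max(1,h_r)^{-3/4},\qquad\mathcal L^+_{MML}=\mathcal L_{MML}+M\log\widehat L. \tag{25}$$

**Corollary 1:** Assume (A1)–(A3) and $M_0<M_{\max}\le N^{o(1)}$. Fix $\epsilon>0$.

(a) If $L\le N^{1/2-\epsilon}$, criterion (6) selects $M_0$ w.h.p.

(b) If at least $N^{5/7+\epsilon}$ levels have $\lambda_r\ge1$, criterion (6) selects more than $M_0$ components w.h.p.

(c) Criterion (25) selects $M_0$ w.h.p., with no further condition on the quantizer.

*Proof:* Part (a) follows from $L_{3/2}\le L+1$ and Theorem 2(b).

For (b), let $L'$ be the number of levels with $\lambda_r\ge1$. Their means sum to at most $N$, so Jensen's inequality gives

$$L_{3/2}^-\ge L'(N/L')^{-3/4}\ge N^{1/2+7\epsilon/4}.$$

Theorem 2(c) applies.

For (c), (12) shows that, w.h.p., $\max(1,h_r)$ and $\max(1,\lambda_r)$ agree to within a factor $Cn$ for all $r$. Hence $\log\widehat L=\log L_{3/2}+O(\log n)$, and Theorem 2(b) applies with margin $n/4$. ■

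For a given order, the added term in (25) does not depend on $\Theta$. It changes only the comparison between orders and leaves the parameter updates of a fitting algorithm as they are.

## V. THRESHOLDS FOR STANDARD QUANTIZERS AND DISCUSSIONS

### A. Quantizers

Let $L=\lceil N^\gamma\rceil$. Define the tail indices of the true mixture at zero and at infinity by

$$a=\min\{\kappa_j^0\nu_j^0:\nu_j^0>0\},\qquad b=\min\{\kappa_j^0|\nu_j^0|:\nu_j^0<0\},$$

with $\min\emptyset=\infty$ and $1/\infty=0$. We consider three choices of $x_r=e^{t_r}$, $1\le r<L$.

- *Equalization:* $x_r$ is the $r/L$ quantile of $p^0$.
- *Tail truncation:* $x_r=rT/(L-1)$, with a fixed saturation value $T>0$.
- *Full-range uniform scaling:* $x_r=rT_N/(L-1)$, where $T_N$ is the $1-1/N$ quantile of $p^0$, the typical size of the brightest pixel.

The last two are nonrandom versions of the procedures compared in [1, Sec. V-C].

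### B. Critical Exponents

TABLE I
CRITICAL EXPONENT OF THE MML CRITERION FOR $L=\lceil N^\gamma\rceil$ GRAY LEVELS

| Quantizer | Range of $\gamma$ | Critical exponent $\gamma^*$ |
|---|---|---|
| Equalization | $0<\gamma<1$ | $5/7$ |
| Tail truncation | $0<\gamma<1$ | $\min\{5/7,\ 1/2+1/(2a)\}$ |
| Full-range uniform scaling | $\gamma>1/b$ | $1/2$ |

**Theorem 3:** Assume (A1) and $M_0<M_{\max}\le N^{o(1)}$, and let $\gamma$ lie in the range given in Table I. The quantizer then satisfies (A2) and (A3), and is tight for $\alpha=3/2$. If $\gamma<\gamma^*$, criterion (6) selects $M_0$ w.h.p. If $\gamma>\gamma^*$, it selects more than $M_0$ components w.h.p., and exactly $M_{\max}$ when $M_{\max}$ is fixed.

*Proof:* The density of $\log X$ is positive and bounded, and its tails decay at least exponentially. Also $T_N=N^{1/b+o(1)}$. These facts give (A2) and (A3) in the stated ranges. By Theorem 2, it remains to check tightness and to compare $L_{3/2}$ with $N^{1/2}$. By (A1), $\lambda_r$ equals $1+o(1)$ times $N$ times the $p^0$-probability of level $r$, uniformly in $r$.

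*1) Equalization.* Here $\lambda_r\sim N^{1-\gamma}\to\infty$. Thus $L_{3/2}^-=L_{3/2}\asymp1+N^{(7\gamma-3)/4}$. The exponent equals $1/2$ at $\gamma=5/7$.

*2) Tail truncation.* Suppose $a<\infty$. Then $p^0(x)\asymp x^{a-1}$ on $(0,T]$, so $\lambda_r\asymp NL^{-a}r^{a-1}$ for $r<L$. Split these levels into $O(n)$ dyadic blocks. The block with $r\asymp LN^{-s}$, where $0\le s\le\gamma$, contributes to (7) an amount of order $N^{\chi(s)}$, with

$$\chi(s)=\gamma-s-\tfrac34\max\{0,\ 1-\gamma-(a-1)s\}.$$

If $a\le7/3$, the maximum is $\chi(0)=(7\gamma-3)/4$, and the corresponding levels have $\lambda_r\ge1$.

If $a>7/3$, then $\chi$ increases up to $s_*=(1-\gamma)/(a-1)$ and decreases afterwards. Its peak value is $(a\gamma-1)/(a-1)$. When this is nonpositive, $L_{3/2}=O(n)$. When it is positive, $s_*<\gamma$, and the maximal order is attained by a block with $1\le\lambda_r\le C$.

The quantizer is tight in each case. The exponent crosses $1/2$ at $\gamma=5/7$ if $a\le7/3$, and at $\gamma=1/2+1/(2a)$ if $a>7/3$.

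If $a=\infty$, then $p^0(x)\le\exp(-x^{-c})$ and $|(\log p^0)'(x)|\le x^{-C}$ near zero. The smallest solution $x_*$ of $NTp^0(x_*)/(L-1)=3$ tends to zero and is at least $n^{-C}$. Hence at least $Ln^{-C}$ levels next to $x_*$ have $1\le\lambda_r\le5$. It follows that

$$Ln^{-C}\le L_\alpha^-\le L_\alpha\le L+1, \tag{26}$$

and $\gamma^*=1/2$.

*3) Full-range uniform scaling.* Let $\bar F$ be the survival function of $p^0$, and define $T'$ by $\bar F(T')=n^2/N$. If $b<\infty$, then $xp^0(x)\asymp\bar F(x)\asymp x^{-b}$ at infinity. If $b=\infty$, then $xp^0(x)/\bar F(x)\asymp-\log\bar F(x)\asymp x^{\nu}$, with $\nu=\min_j\nu_j^0$.

In both cases $T_N/T'\le n^C$, and $xp^0(x)\le Cn^3/N$ on $[T',T_N]$. Every subinterval of $[T',T_N]$ of length at most $T_N/(L-1)$ therefore has expected count at most $n^C/L$. The levels contained in $[T',T_N]$ thus have $\lambda_r\le n^C/L$ and total mean $(1+o(1))n^2$. So $\lambda_*\le n^C/L$, which gives (26) and $\gamma^*=1/2$. ■

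Theorem 3 shows that neither exponent in Corollary 1 can be improved. As $a$ varies, every value in $[1/2,5/7]$ occurs as a critical exponent.

### C. Further Analysis

The preference for tail truncation expressed in [1] has a counterpart here: when $a<\infty$, truncation strictly raises the critical exponent. BIC tolerates more levels than MML. By (26) with $\alpha=0$, its critical exponent for full-range scaling with $\gamma>1/b$ is $2$.

Theorems 1 and 2 also hold when the true and fitted components both lie in the Gamma, Nakagami or Weibull subfamily. The upper bounds follow by inclusion, and each subfamily has the point-mass limits used in (24).

They hold as well for univariate Gaussian mixtures with free means and variances, with the $t_r$ taken as thresholds for the observation itself. In Lemmas 2 and 3, set $\kappa=1$ and $\phi(y)=y^2/2$, for which (13) is immediate. In Lemma 1, only normal laws and point masses remain as limits. For these two-parameter components, the criterion of [2] has $\alpha=1$. Under equalization with $0<\gamma<1$, we then have $L_1\asymp1+N^{(3\gamma-1)/2}$, and the critical exponent is $2/3$.

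For a $512\times512$ image, $N^{1/2}=512$ and $N^{5/7}\approx7400$, so the 8-bit and 16-bit ranges lie on opposite sides of the critical window. This comparison is only indicative, since our results are asymptotic and the remainder constants are not optimized. The results also concern the global minimum. A local search started from broad components, as in [1], need not find the spikes in (24). There is thus no conflict with the equal orders reported there for 8-bit and 16-bit data.

## VI. CONCLUSION

For a correctly specified GΓMM under (A1)–(A3), we have bounded the gain of superfluous components by the logarithm of an effective number of gray levels. For tight quantizers the bound is exact to within $O_P(\log\log N)$. It yields sharp consistency thresholds for the globally minimized MML criterion, between $N^{1/2}$ and $N^{5/7}$ gray levels, and a histogram-based correction that is consistent for every quantizer satisfying (A2) and (A3). The behavior exactly at the critical exponents remains open, as do data-dependent quantizers, spatially correlated speckle, and misspecified components.

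## REFERENCES

[1] H.-C. Li, V. A. Krylov, P.-Z. Fan, J. Zerubia, and W. J. Emery, "Unsupervised learning of generalized Gamma mixture model with application in statistical modeling of high-resolution SAR images," *IEEE Trans. Geosci. Remote Sens.*, vol. 54, no. 4, pp. 2153–2170, 2016.

[2] M. A. T. Figueiredo and A. K. Jain, "Unsupervised learning of finite mixture models," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 24, no. 3, pp. 381–396, 2002.

[3] C. Keribin, "Consistent estimation of the order of mixture models," *Sankhyā A*, vol. 62, pp. 49–66, 2000.

[4] E. Gassiat and R. van Handel, "Consistent order estimation and minimal penalties," *IEEE Trans. Inf. Theory*, vol. 59, no. 2, pp. 1115–1128, 2013.

[5] H. D. Nguyen and T. Nguyen, "Modifications of the BIC for order selection in finite mixture models," arXiv:2506.20124.

[6] E. F. Mendes, "Consistent order selection under non-identifiability and dependence," arXiv:2609.23220, 2026.

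[7] E. Gassiat and Z. Naulet, "Minimax estimation of the order of separated Gaussian location mixtures," arXiv:2612.04129, 2026.

[8] J. A. Hartigan, "A failure of likelihood asymptotics for normal mixtures," in *Proc. Berkeley Conf. in Honor of J. Neyman and J. Kiefer*, vol. II, 1985, pp. 807–810.

[9] X. Liu and Y. Shao, "Asymptotics for the likelihood ratio test in a two-component normal mixture model," *J. Statist. Plann. Inference*, vol. 123, pp. 61–81, 2004.

[10] K. Tanaka and A. Takemura, "Strong consistency of the maximum likelihood estimator for finite mixtures of location-scale distributions when the scale parameters are exponentially small," *Bernoulli*, vol. 12, no. 6, pp. 1003–1017, 2006.

[11] P. Kasarapu and L. Allison, "Minimum message length estimation of mixtures of multivariate Gaussian and von Mises-Fisher distributions," *Mach. Learn.*, vol. 100, pp. 333–378, 2015.

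[12] N. E. Day, "Estimating the components of a mixture of normal distributions," *Biometrika*, vol. 56, no. 3, pp. 463–474, 1969.

[13] D. P. Foster and E. I. George, "The risk inflation criterion for multiple regression," *Ann. Statist.*, vol. 22, no. 4, pp. 1947–1975, 1994.

[14] J. Chen and Z. Chen, "Extended Bayesian information criteria for model selection with large model spaces," *Biometrika*, vol. 95, no. 3, pp. 759–771, 2008.

[15] Y. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, vol. 23, no. 3, pp. 175–186, 1987.

[16] Y. Yomdin, "Analytic reparametrization of semi-algebraic sets," *J. Complexity*, vol. 24, no. 1, pp. 54–76, 2008.

[17] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, pp. 167–178, 1968.

[18] R. Pollack and M.-F. Roy, "On the number of cells defined by a set of polynomials," *C. R. Acad. Sci. Paris, Sér. I*, vol. 316, pp. 573–577, 1993.

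[19] E. W. Stacy, "A generalization of the Gamma distribution," *Ann. Math. Statist.*, vol. 33, no. 3, pp. 1187–1192, 1962.

[20] E. Borel, "Sur les zéros des fonctions entières," *Acta Math.*, vol. 20, pp. 357–396, 1897.

[21] G. J. McLachlan and P. N. Jones, "Fitting mixture models to grouped and truncated data via the EM algorithm," *Biometrics*, vol. 44, no. 2, pp. 571–578, 1988.

[22] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I*. Berlin, Germany: Springer, 1977.
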